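# Feedback Increases Capacity of AGN Channels with Finite or Peak-Limited Inputs, Driven by Stable or Unstable Autoregressive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive Gaussian noise (AGN) channels, $Y_t=X_t+V_t$, are considered, with real bounded inputs, noiseless feedback and known initial state. The noise is autoregressive, stable or unstable, and may have an invertible moving-average part. Let $h$ be its whitening filter. It is shown that feedback strictly increases capacity if and only if $|h|$ is not constant on the unit circle, in each of the following cases:

1. the input alphabet is finite, with or without an average cost constraint;
2. the input is peak-limited, with or without an average power constraint;
3. the noise is stable, the alphabet is compact, and the cost is continuous.

The conclusion holds for alphabets with at least two points, at every signal-to-noise ratio. It persists if the outputs are fed back only once every $M$ channel uses, for any fixed $M$. In particular, under 1) or 2), feedback increases the capacity of every real Gaussian intersymbol interference channel with finitely many taps, whose leading tap and at least one other tap are nonzero. The proof evaluates neither capacity, and does not quantify the gain. For unstable noise the conclusion can fail if the inputs are unbounded.

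## I. Introduction, Motivation, and Main Results

Shannon showed that feedback does not increase the capacity of a memoryless channel [2]. For AGN channels with memory, two questions have been studied since the 1960s [3]–[8]:

**(Q1):** what is the feedback capacity, and

**(Q2):** for which noises does it exceed the capacity without feedback?

Charalambous, Kourtellaris and Loyka [1] raised (Q2) for autoregressive noise that may be unstable, and drew attention to the existence of several regimes. As in [3]–[8], they impose only an average power constraint, so that optimal inputs are Gaussian.

A physical transmitter has bounded amplitude, and usually a finite alphabet. No formula is then available for either capacity. To our knowledge, (Q2) has been addressed in this setting only numerically, for particular channels [9]. This paper answers (Q2) for finite alphabets and for peak-limited inputs.

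### A. The Main Problem for AGN Channels with Bounded Inputs

We consider the channel

$$Y_t=X_t+V_t,\qquad V_t=\sum_{k=1}^m c_kV_{t-k}+\sum_{k\ge0}b_kW_{t-k},\qquad t\ge1, \tag{1}$$

where $W_1,W_2,\ldots$ are independent $N(0,1)$. The initial data are known to the encoder and the decoder, and are taken to be zero. Two assumptions hold throughout.

**(A1)** The $c_k$ are arbitrary real numbers, with $c_m\neq0$ if $m\ge1$. The series $b(z)=\sum b_kz^k$ has real coefficients, $b_0=1$, $\sum k|b_k|<\infty$, and no zero in $|z|\le1$.

**(A2)** The inputs lie in a compact set $\mathcal X\subset\mathbb R$ with at least two points. They satisfy $\frac1n\mathbf E\sum_{t=1}^n\gamma(X_t)\le\kappa$, where $\gamma$ is continuous, $\min_{\mathcal X}\gamma=0$, and $\kappa>0$.

The choice $\gamma\equiv0$ removes the cost constraint. Since $\mathcal X$ can be scaled, the unit noise variance is only a normalization.

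Let $a(z)=1-\sum c_kz^k$ and $h(z)=a(z)/b(z)=\sum_{k\ge0} h_kz^k$. Then $h_0=1$, and $\sum k|h_k|<\infty$ by Wiener's lemma. Filtering the output by $h$ is causal and causally invertible. We therefore work with the equivalent intersymbol interference (ISI) channel, whose output we again call $Y$:

$$Y_t=S_t+W_t,\qquad S_t=(h*X)_t=\sum_{k\ge0}h_kX_{t-k}. \tag{2}$$

The noise is *stable* if $a$ has no zero in $|z|\le1$. It is *flat* if $|h|$ is constant on the unit circle. Stable noise is flat only if it is white. Autoregressive noise ($b=1$, $m\ge1$) is never flat.

**Definition I.1** (Strategies of period $M$). A strategy of period $M$ has the form
$$X_t=e_t\big(\Theta,Y^{M\lfloor (t-1)/M\rfloor}\big),$$
where $\Theta$ is independent of the noise. Ordinary feedback is $M=1$, and $M=\infty$ means no feedback. With $H$ denoting differential entropy, let
$$C_n^M(\kappa)\triangleq\sup I(\Theta;Y^n)=\sup\big\{H(Y^n)-H(W^n)\big\},$$
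where the supremum is over the strategies of period $M$ that satisfy (A2).

**Lemma I.1** (Coding theorem). *Along the multiples $n$ of $M$ (all $n$, if $M=\infty$), $C_n^M(\kappa)/n$ converges to its supremum $C^M(\kappa)$. This limit is positive, nondecreasing and concave in $\kappa$, and it is the operational capacity.*

The proof is standard; see Appendix A. We write $C^{nfb}$ for the case $M=\infty$.

**Problem I.1.** Determine when $C^M(\kappa)>C^{nfb}(\kappa)$.

### B. Methodology

We suppose that feedback gives no gain, and derive a contradiction.

*Step 1.* We solve the Bellman equation of the feedback problem, in a class of functions with uniformly bounded supporting hyperplanes.

*Step 2.* The optimal non-feedback input must then satisfy this equation after every output history, however unlikely. This forces the input to be weakly mixing.

*Step 3.* Since the inputs are bounded, extreme outputs can make the decoder nearly certain of the past inputs. Known interference can be subtracted. Hence all such pasts have the same optimal continuation.

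*Step 4.* The decoder may be certain and wrong. The encoder then knows an offset $\Delta$ of which the decoder is unaware. In Gaussian noise, shifting the output by $\Delta$ has the same effect on the posterior as tilting the input law exponentially. From this we show that one continuation cannot be optimal both with and without the offset.

Section II contains Step 1, and Section III contains Steps 2–4. Section IV discusses earlier work.

### C. Summary of the Main Results and Discussion

**Theorem I.1** (When feedback increases capacity). *Assume (A1) and (A2), and let $1\le M<\infty$.*

*(1) If the noise is flat, then $C^M(\kappa)=C^{nfb}(\kappa)$.*

*(2) If the noise is not flat, then $C^M(\kappa)>C^{nfb}(\kappa)$ for every $\kappa>0$, in each of the following cases:*

- *(a) $\mathcal X$ is finite;*
- *(b) $\mathcal X=[-A,A]$ and $\gamma(x)=x^2$;*
- *(c) the noise is stable.*

In case (b), the choice $\kappa\ge A^2$ leaves only the peak constraint. We note three consequences.

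(R1) *ISI channels.* Take $b=1$ and $m\ge1$. Feedback increases the capacity of (2) for every finite alphabet, at every signal-to-noise ratio. The zeros of $h$ are unrestricted, so the partial response channels $1-z$, $1-z^2$ and $(1-z)(1+z)^2$ are included.

(R2) *The channel of [1].* Let $V_t=cV_{t-1}+W_t$ with $c\neq0$, and add any finite peak limit to the power constraint. Then feedback increases capacity for all $c$ and $\kappa$. Without the peak limit this is false for $|c|>1$ and large $\kappa$ (Observation IV.1).

(R3) *Time-invariant strategies.* For the same noise, with a finite alphabet or a peak limit and no cost constraint, the feedback capacity is attained by a time-invariant function of the channel state and its posterior law (Theorem II.1). Such strategies therefore do increase capacity.

## II. Characterization of Feedback Capacity by a Bellman Equation

### A. The State and the Class of Value Functions

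Fix $\lambda\ge0$. From now on, inputs are indexed by $\mathbb Z$. Replacing the zero past by a fixed past in $\mathcal X$ only adds a known sequence to the output. Spaces of laws carry the weak topology, $\langle\beta,U\rangle=\int U\,d\beta$, and $\varphi$ is the standard Gaussian density.

The signal satisfies $|S_t|\le\bar s\triangleq\|h\|_1\max_{\mathcal X}|x|$. The *state* is the interference of the past on the future,
$$\sigma=\Big(\sum_{i\ge0}h_{t+i}X_{-i}\Big)_{t\ge1}.$$
It ranges over a compact set $\mathcal S\subset\ell^1$. Let
$$\epsilon_n=\max_{\sigma,\tilde\sigma\in\mathcal S}\sum_{t>n}|\sigma_t-\tilde\sigma_t|,$$
so that $\epsilon_n\to0$.

A pair $(\sigma,x)\in\mathcal S\times\mathcal X^n$ determines the signal $u(\sigma,x)\in\mathbb R^n$ and the next state $\sigma'(\sigma,x)$. If $\sigma$ changes by $\Delta$, then $u$ changes by $\Delta^n=(\Delta_1,\dots,\Delta_n)$, and $\sigma'$ changes by $(\Delta_{n+1},\Delta_{n+2},\dots)$.

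**Fact 1.** Let $q$ be the density of $S+W^n$, where $S\in[-\bar s,\bar s]^n$ is independent of $W^n$. Then
$$-\nabla\log q(y)=y-\mathbf E[S\mid S+W^n=y].$$
Hence $u\mapsto\mathbf E[-\log q(u+W^n)]$ is $2\bar s$-Lipschitz on this cube, for the $\ell^1$ norm. Since cross-entropy dominates entropy, two such signals satisfy
$$|H(S+W^n)-H(\tilde S+W^n)|\le2\bar s\,\mathbf E\|S-\tilde S\|_1.$$
The log-ratio of two such densities is $O(1+|y|)$, so their $\chi^2$-divergence is finite.

We now fix the constants. Let $\tau(d)=1-e^{-\alpha d}$. Take $\alpha$ so large that, in every dimension, $N(u,I)$ and $N(\tilde u,I)$ are within total variation $\tau(d)$ whenever $\|u-\tilde u\|_1=d\le\epsilon_0$. Choose $K_0$ with $2\bar sd\le K_0\tau(d)$ on $[0,\epsilon_0]$. Suppose that

$$\tau(\epsilon_0)+\tau(\epsilon_M)<1. \tag{3}$$

This holds for all large $M$, and for all $M\ge m$ if $b=1$. By (3) we can choose $K$ so large that, with $K_1=K+K_0$,

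$$M\bar s^2/2+K_1\tau(\epsilon_M)+K_1\tau(\epsilon_0)\le K. \tag{4}$$

A function $U:\mathcal S\to[0,K]$ is *admissible* if
$$|U(\sigma)-U(\tilde\sigma)|\le K_1\tau(\|\sigma-\tilde\sigma\|_1).$$
The admissible functions form a compact convex subset of $C(\mathcal S)$.

**Definition II.1** (Value functions). For a function $\Phi$ of the law $\beta$ of the state, let $\mathcal U$ be the set of admissible $U$ with $\Phi\le\langle\cdot,U\rangle$. The class $\mathcal V$ consists of the $\Phi$ with the following properties.

**(V1)** $\Phi$ vanishes on point masses, and agrees on any two laws that are translates of each other.

**(V2)** For each $\beta$, some $U\in\mathcal U$ *supports* $\Phi$ at $\beta$, that is, $\Phi(\beta)=\langle\beta,U\rangle$.

**(V3)** If $\sigma\sim\beta$ and $Z$ is any random element, then $\Phi(\beta)\le\mathbf E\,\Phi(\mathrm{Law}(\sigma|Z))+I(\sigma;Z)$.

By (V2), each $\Phi\in\mathcal V$ is concave, with values in $[0,K]$, and $\mathcal V$ is equicontinuous. The three properties survive convex combinations and uniform limits, and $0\in\mathcal V$. Thus $\mathcal V$ is nonempty, convex and compact.

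**Lemma II.1** (An exponential inequality). *If $U$ supports $\Phi\in\mathcal V$ at $\beta$, and $\tilde U\in\mathcal U$, then $\langle\beta,e^{U-\tilde U}\rangle\le1$.*

*Proof.* Let $\tilde\beta\propto e^{U-\tilde U}\beta$. For small $p>0$, write $\beta=p\tilde\beta+(1-p)\beta_p$. Then $D(\beta_p\|\beta)=O(p^2)$. By (V3), with $Z$ the label of the mixture,
$$\Phi(\beta)\le p\langle\tilde\beta,\tilde U\rangle+\langle\beta-p\tilde\beta,U\rangle+pD(\tilde\beta\|\beta)+O(p^2).$$
Cancel $\Phi(\beta)=\langle\beta,U\rangle$, divide by $p$, and let $p\to0$. This gives $\langle\tilde\beta,U-\tilde U\rangle-D(\tilde\beta\|\beta)\le0$. The left side equals $\log\langle\beta,e^{U-\tilde U}\rangle$. ∎

### B. Necessary Conditions for Optimality

Fix $\Phi\in\mathcal V$ and a law $P$ on $\mathcal S\times\mathcal X^n$. Let $q_P$ be the density of $Y^n=u+W^n$, and let $\beta_y$ be the law of $\sigma'$ given $Y^n=y$. Define

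$$F_n(P)\triangleq H(Y^n)-H(W^n)-\lambda\mathbf E\sum_{t=1}^n\gamma(X_t)+\mathbf E\,\Phi(\beta_{Y^n}). \tag{5}$$

By dominated convergence, $F_n$ is continuous. A *selection* $\mathbf U$ is a measurable map $y\mapsto U_y$ from $\mathbb R^n$ to $\mathcal U$. Define

$$G_{P,\mathbf U}(\sigma,x)\triangleq\int\varphi(y-u)\big[-\log q_P(y)+U_y(\sigma')\big]dy-H(W^n)-\lambda\sum_{t=1}^n\gamma(x_t), \tag{6}$$

where $u$ and $\sigma'$ are evaluated at $(\sigma,x)$.

**Lemma II.2** (Dual functions).

*(1) The set $\{G_{P,\mathbf U}\}_{\mathbf U}$ is convex and compact in the uniform norm. If $P_k\to P$, every sequence $G_{P_k,\mathbf U_k}$ has a subsequence that converges uniformly to some $G_{P,\mathbf U}$.*

*(2) For all $P$ and $P'$,*
$$\min_{\mathbf U}\langle P',G_{P,\mathbf U}\rangle=F_n(P')+D(q_{P'}\|q_P).$$
*If $\langle P,G_{P,\mathbf U}\rangle=F_n(P)$, then $U_y$ supports $\Phi$ at $\beta_y$ for almost every $y$.*

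*(3) Suppose $P$ maximizes $F_n$ among the laws with the same state marginal. Then some $G=G_{P,\mathbf U}$ satisfies $\langle P,G\rangle=F_n(P)$ and*
$$G(\sigma,x)=\max_{\tilde x}G(\sigma,\tilde x)\quad\text{for all }(\sigma,x)\in\operatorname{supp}P.$$

*Proof.* (1) The functions (6) are equicontinuous, by Fact 1 and admissibility. The term containing $\log q_P$ is continuous in $P$, and $\mathcal U$ is convex.

It remains to see that a uniform limit of the terms containing $\mathbf U_k$ has the same form. View the $\mathbf U_k$ as a bounded sequence in $L^2(\varphi\otimes\nu)$, where $\nu$ is a law with support $\mathcal S$. By Mazur's lemma, convex combinations of the tails of this sequence converge in $L^2(\nu)$ for almost every $y$. On the compact set $\mathcal U$ such convergence is uniform. The limit is the required selection.

(2) Condition on the output and apply (V2). Measurable near-minimizers can be chosen from a countable dense subset of $\mathcal U$, and the minimum is attained by (1).

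(3) The function $\tilde F(P')=\min_{\mathbf U}\langle P',G_{P,\mathbf U}\rangle$ is concave. Let $P'$ have the same state marginal $\beta$ as $P$. By (2) and the finiteness of $\chi^2$,
$$\tilde F((1-t)P+tP')\le F_n(P)+O(t^2)=\tilde F(P)+O(t^2).$$
Concavity gives $\tilde F(P')\le F_n(P)$. The minimax theorem [19] now yields $G$ with
$$\big\langle\beta,\max_xG\big\rangle=\max_{P'}\langle P',G\rangle=F_n(P)\le\langle P,G\rangle.$$
So $G=\max_xG$ holds $P$-almost surely, and by continuity on all of $\operatorname{supp}P$. ∎

### C. Existence of a Solution

**Theorem II.1** (Bellman equation). *Under (3), there exist $\Phi\in\mathcal V$ and $g\in\mathbb R$ such that*

$$\Phi(\beta)+Mg=\max\{F_M(P):P\text{ has state marginal }\beta\}\quad\text{for all }\beta. \tag{7}$$

*Moreover, $g=\sup_{\kappa>0}\{C^M(\kappa)-\lambda\kappa\}$. This value of rate minus $\lambda$ times cost is attained by drawing every block from the same kernel, which depends on the state and its posterior law.*

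*Proof.* For $\Phi\in\mathcal V$, denote the right side of (7) by $T\Phi(\beta)$. Translating the state translates the output and all posteriors. So $T\Phi$ is translation invariant, and takes a single value $v$ on point masses. We show that $T\Phi-v\in\mathcal V$. Property (V1) has just been verified. Let $P$ be a maximizer for $\beta$.

*(i) Property (V3).* Generate $X^M$ from $\sigma$ according to $P$, conditionally independently of $Z$. Applying (V3) for $\Phi$, given $Y^M$, we obtain
$$F_M(P)-\mathbf EF_M\big(\mathrm{Law}(\sigma,X^M|Z)\big)\le I(Z;Y^M)+I(Z;\sigma'|Y^M)\le I(Z;\sigma).$$
Since $F_M(\mathrm{Law}(\sigma,X^M|Z))\le T\Phi(\mathrm{Law}(\sigma|Z))$, property (V3) follows for $T\Phi$.

*(ii) A bound on $T\Phi$.* Let $P^0$ have the same input marginal as $P$, and a deterministic state. Let $\beta'$ and $\beta'_0$ be the laws of $\sigma'$ under $P$ and $P^0$. Concavity, (V2) and (V3) give, in this order,
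$$\mathbf E_P\Phi(\beta_{Y^M})\le\Phi(\beta')\le\Phi(\beta'_0)+K_1\tau(\epsilon_M)\le\mathbf E_{P^0}\Phi(\beta_{Y^M})+I_{P^0}(X^M;Y^M)+K_1\tau(\epsilon_M).$$
The entropy difference in (5) equals $I_{P^0}(X^M;Y^M)$ under $P^0$, and is at most $M\bar s^2/2$ under $P$. The costs are equal, and $F_M(P^0)\le v$. Hence

$$T\Phi(\beta)-v\le M\bar s^2/2+K_1\tau(\epsilon_M). \tag{8}$$

*(iii) Property (V2).* Take $G$ from Lemma II.2.(3), and put $U^*=\max_xG(\cdot,x)-v$. By Lemma II.2.(2), $T\Phi-v\le\langle\cdot,U^*\rangle$, with equality at $\beta$. Evaluating at point masses gives $U^*\ge0$.

Split $\|\sigma-\tilde\sigma\|_1=d_1+d_2$, where $d_1$ comes from the first $M$ coordinates. For the same $x$, the two outputs can be coupled to agree on an event of probability $1-\tau(d_1)$. With Fact 1, this gives
$$|G(\sigma,x)-G(\tilde\sigma,x)|\le K_0\tau(d_1)+K\tau(d_1)+(1-\tau(d_1))K_1\tau(d_2)=K_1\tau(d_1+d_2).$$
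So $U^*$ has the required modulus. By (8) and (4),
$$U^*\le\langle\beta,U^*\rangle+K_1\tau(\epsilon_0)\le K.$$

The map $\Phi\mapsto T\Phi-v$ is continuous in the uniform norm. Schauder's fixed point theorem gives (7), with $Mg=v$.

Finally, take any strategy of period $M$, and apply (7) to each block, conditionally on the earlier outputs. The terms in $\Phi$ telescope, and give
$$H(Y^n)-H(W^n)-\lambda\mathbf E\sum_{t\le n}\gamma(X_t)\le ng+O(1).$$
Equality holds if every block is drawn from a measurably chosen maximizer in (7). Lemma I.1 now gives the formula for $g$. ∎

## III. Strict Increase of Capacity for Stable and Unstable Noise

In Sections III-A to III-C we suppose, toward a contradiction, that $C^M(\kappa)=C^{nfb}(\kappa)$ in the setting of Theorem I.1.(2). The equality persists when $M$ is replaced by a multiple, so we may assume (3). Let $\lambda\ge0$ be a supergradient of $C^M$ at $\kappa$, and take $(\Phi,g)$ from Theorem II.1. Then

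$$g=C^{nfb}(\kappa)-\lambda\kappa. \tag{9}$$

### A. Properties of Optimal Inputs Without Feedback

A *plan* is a law $\rho$ on $\mathcal X^{\mathbb Z}$. It determines the law $\beta(\rho)$ of the state, the law $P_n(\rho)$ of $(\sigma,X^n)$, and the law $Q(\rho)$ of $Y_1^\infty$. For $y\in\mathbb R^n$, the *successor* $\rho^y$ is the law of $(X_{n+t})_{t\in\mathbb Z}$ under the posterior proportional to $\varphi(y-S^n)\rho$. It is continuous in $(\rho,y)$.

By (7), the continuous function
$$\mathcal L(\rho)\triangleq\Phi(\beta(\rho))+Mg-F_M(P_M(\rho))$$
is nonnegative. We call $\rho$ *lossless* if $\mathcal L$ vanishes at $\rho$ and at all its successors. We call $\rho$ *pinned* if $X_{-\infty}^0$ is deterministic under $\rho$.

For $n$ a multiple of $M$, the chain rule gives

$$F_n(P_n(\rho))=\Phi(\beta(\rho))+ng-\sum_{j=0}^{n/M-1}\mathbf E\,\mathcal L\big(\rho^{Y^{jM}}\big). \tag{10}$$

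Every law on $\mathcal S\times\mathcal X^n$ comes from a plan. So, if $\rho$ is lossless, $P_n(\rho)$ maximizes $F_n$ for its state marginal.

**Lemma III.1** (Comparison of lossless plans).

*(1) There is $\eta>0$ such that $Q(\rho)$ and $Q(\tilde\rho)$ are within total variation $1-\eta$, for all lossless $\rho,\tilde\rho$.*

*(2) All pinned lossless plans give $X_1^\infty$ the same law.*

*(3) Under a lossless plan, a real function $\Lambda(X)$ that is almost surely a function of $Y_1^\infty$ is almost surely constant.*

*Proof.* Let a bit $B$ select $\tilde\rho$ with probability $p$, and $\rho$ otherwise. Write $\beta,\tilde\beta,\beta_p$ for the state laws of $\rho$, $\tilde\rho$ and the mixture. By concavity of $\Phi$, the value of $F_n$ for the mixture exceeds the average of the two values by at least $I(B;Y^n)$. Hence, by (10),

$$I(B;Y_1^\infty)\le\Phi(\beta_p)-(1-p)\Phi(\beta)-p\Phi(\tilde\beta)\le pK. \tag{11}$$

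The last inequality follows by bounding $\Phi(\beta_p)$ with a function that supports $\Phi$ at $\beta$.

(1) Choose $p$ so small that the binary entropy of $p$ exceeds $pK$. By (11) and Fano's inequality, the error probability in guessing $B$ is bounded below, uniformly in the two plans.

(2) Replace the past of $\tilde\rho$ by that of $\rho$. By (V1), the plan remains lossless. Now $\beta=\tilde\beta$, so (11) shows that the two output laws coincide. Dividing characteristic functions shows that the laws of $S^n$ coincide. Since $h_0=1$, so do the laws of $X^n$.

(3) Suppose that $\Lambda(X)=f(Y_1^\infty)$, and that $E=\{\Lambda\le t\}$ has probability in $(0,1)$. By martingale convergence, for large $N$ the function $y\mapsto\mathbf P(E|Y^N=y)$ takes a value below $\eta/2$ and a value above $1-\eta/2$.

Given $(X,Y_{N+1}^\infty)$, the vector $Y^N$ has a positive density. So, for some fixed $z\in\mathbb R^N$, we have $\Lambda(X)=f(z,Y_{N+1}^\infty)$ almost surely. This remains true given $Y^N=y$, for every $y$, since the posterior is equivalent to $\rho$. The event $\{f(z,\cdot)\le t\}$ thus has $Q(\rho^y)$-probability $\mathbf P(E|Y^N=y)$. This contradicts (1). ∎

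For a stationary law $\mu$ on $\mathcal X^{\mathbb Z}$, let $Y=S+W$ be the two-sided output, and define
$$I(\mu)\triangleq\inf_n\tfrac1n\big\{H(Y^n)-H(W^n)\big\}=H(Y_1|Y_{-\infty}^0)-H(W_1).$$
This function is concave and upper semicontinuous. Let $\rho_t$ be the law of $(X_{t+k})_{k\in\mathbb Z}$ given $Y_{-\infty}^t$. By stationarity,

$$0\le\mathbf E\,\mathcal L(\rho_0)=M\big\{g-I(\mu)+\lambda\mathbf E\gamma(X_0)\big\}. \tag{12}$$

We call $\mu$ *optimal* if $I(\mu)-\lambda\mathbf E\gamma(X_0)=g$.

An optimal law with $I(\mu)>0$ exists. Indeed, concatenate independent copies of a near-optimal non-feedback $n$-block, apply a uniform random shift, and take a limit point as $n\to\infty$. The limit has cost at most $\kappa$ and $I(\mu)\ge C^{nfb}(\kappa)$. It is optimal by (9) and (12).

**Lemma III.2** (Posteriors of an optimal input). *Let $\mu$ be optimal, and let $\mathcal M$ be the support of the law of $\rho_0$. Then $\mathcal M$ is a compact set of lossless plans, each carried by $\operatorname{supp}\mu$. It is closed under successors. It is also closed under normalized tilts $\rho\mapsto e^{\Lambda}\rho$, where $\Lambda$ is any finite linear combination of the variables*
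$$Z_t\triangleq(a*X)_t,\qquad t\le0.$$

*Proof.* The conditions $\mathcal L(\rho)=0$ and $\rho(\operatorname{supp}\mu)=1$ are closed, and hold almost surely for $\rho_0$. The pair $(\rho_0,Y^n)$ has support $\mathcal M\times\mathbb R^n$, and $\rho_0^{Y^n}=\rho_n\in\mathcal M$ almost surely. By continuity, $\mathcal M$ is closed under successors. Hence its elements are lossless.

Next, $\rho_0$ is the successor of $\rho_{-n}$ for the observation $Y_{1-n}^0$. Tilting $\rho_0$ by $\exp\langle y,S_{1-n}^0\rangle$ amounts to adding $y$ to this observation, so the result lies in $\mathcal M$ almost surely. By continuity, this tilt maps $\mathcal M$ into itself. Finally, $Z_t=(b*S)_t$ is a uniform limit of finite combinations of $S_t,S_{t-1},\ldots$. ∎

We use three standard facts [20].

- A stationary process is weakly mixing if and only if every eigenfunction of its shift is constant.
- Equivalently, the covariances at lag $t$ of functions from a total set in $L^2$ tend to zero along a set of lags of density one.
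- Factors of weakly mixing processes are weakly mixing.

**Lemma III.3** (Weak mixing). *The optimal law $\mu$ is unique and weakly mixing, and $g>0$.*

*Proof.* Let $\mu$ be any optimal law.

*(i) $Y$ is weakly mixing.* Let $f$ be an eigenfunction. Approximate $f$ by a function of finitely many outputs, and shift the approximation in either direction. This shows that $f$ is almost surely a function of $Y_1^\infty$, and also a function of $Y_{-\infty}^0$. If $f$ were not constant, two pasts would give mutually singular laws $Q(\rho_0)$, contrary to Lemma III.1.(1).

*(ii) $S$ is weakly mixing.* Consider the functions $e^{i\langle k,S\rangle}$, with $k$ finitely supported. At large lags, their covariances are fixed multiples of those of the functions $e^{i\langle k,Y\rangle}$.

*(iii) $X$ is a function of $S$.* Let $X,X'$ be conditionally independent copies given $S$, and put $d=X-X'$. Then $a*d=b*h*d=0$. Since $d$ is bounded on $\mathbb Z$, it is a finite sum $d_t=\sum_k\chi_k\zeta_k^t$, with fixed $|\zeta_k|=1$ and bounded random $\chi_k$.

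Each monomial in the $\chi_k,\bar\chi_k$ is an eigenfunction of the shift. So is its conditional expectation given $S$, which is therefore constant by (ii). Hence $d$ is independent of $S$.

Let $B_t$ be independent fair bits, independent of everything else, and put $X''_t=X'_t+B_td_t$. This process is stationary, takes values in $\mathcal X$, and has the same cost as $X$. Its output is $Y''=Y+h*(Bd)$, where $Y$ is independent of $(B,d)$. Therefore
$$H(Y''^{\,n})-H(Y^n)=I(B,d;Y''^{\,n})\ge\sum_{t=1}^nI(B_t;Y''_t|d)=nI(B_0;Y''_0|d).$$
Given $d$, the bit $B_0$ shifts the mean of $Y_0''$ by $d_0$. So the right side is positive unless $d_0=0$ almost surely. A positive value would contradict (12) for $X''$. Thus $X=X'$, and $\mu$ is weakly mixing, as a factor of $S$.

The optimal laws form a convex set of ergodic laws, so there is only one, and it has $I(\mu)>0$. A constant input of zero cost is therefore not optimal. By (12), $g>0$. ∎

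### B. Existence of a Pinned Posterior

For unstable noise, the past signal need not determine the past input. We remove this ambiguity by using the times at which the input takes its extreme values.

**Lemma III.4** (Atoms at the peak values). *In case (b), $\mu(X_0=A)=\mu(X_0=-A)>0$.*

*Proof.* See Appendix B. ∎

**Lemma III.5** (Pinning). *In each of the cases (a)–(c), $\mathcal M$ contains a pinned plan.*

*Proof.* Let $\Lambda$ be as in Lemma III.2, and let $\rho\in\mathcal M$. A limit point of the tilts $e^{s\Lambda}\rho$, as $s\to\infty$, lies in $\mathcal M$. It is carried by the maximizers of $\Lambda$ on $\operatorname{supp}\rho$.

Apply this operation successively to $Z_0,Z_{-1},\ldots$, and take a limit point. We obtain a plan in $\mathcal M$, carried by $\operatorname{supp}\rho$, under which all $Z_t$, $t\le0$, are deterministic. Any two pasts in its support differ by a bounded solution of

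$$(a*z)_t=0,\qquad t\le0. \tag{13}$$

If the noise is stable, every nonzero solution of (13) is unbounded. The plan is then pinned, which settles case (c).

Now consider cases (a) and (b), with $m\ge1$. The largest and smallest points $A^+,A^-$ of the support of $X_0$ are atoms. The solutions of (13) form an $m$-dimensional space $\mathcal N$, and each solution is determined by any $m$ consecutive values. We claim that there are disjoint sets $J_1,J_2$, each of $m$ negative times, such that:

- evaluation on $J_1$, and evaluation on $J_2$, are isomorphisms $\mathcal N\to\mathbb R^m$;
- every pattern in $\{A^-,A^+\}^{J_1\cup J_2}$ has positive $\mu$-probability.

Choose the times one by one. By weak mixing, the new times that keep all patterns positive have density one. They therefore contain infinitely many runs of $m$ consecutive integers. The evaluations on a run span the dual of $\mathcal N$, so one of them extends the linearly independent family under construction. This proves the claim.

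Put $w_j=1$ on $J_1$, and choose $w_j$ on $J_2$ so that $\Lambda=\sum w_jX_j$ vanishes on $\mathcal N$. By linear algebra on a finite window, $\Lambda$ is a finite combination of the $Z_t$, $t\le0$.

Let $E$ be the event that $X_j=A^+$ where $w_j\ge0$, and $X_j=A^-$ where $w_j<0$. Since $\mu(E)>0$, some $\rho\in\mathcal M$ has $\rho(E)>0$. Every maximizer of $\Lambda$ on $\operatorname{supp}\rho$ then equals $A^+$ on $J_1$.

Apply the operation first to $\Lambda$, and then to $Z_0,Z_{-1},\ldots$. Two remaining pasts differ by an element of $\mathcal N$ that vanishes on $J_1$. Hence they are equal. ∎

### C. Proof of Theorem I.1.(2)

*(i) Two pasts with the same continuation.* Let $\rho\in\mathcal M$ be pinned, and let $\Pi$ be its law of $X_1^\infty$. Let $x^-\le x^+$ be the extreme points of the support of $X_1$.

As the scalar observation $y$ tends to $\pm\infty$, every limit point of $\rho^y$ lies in $\mathcal M$ and is pinned, with last symbol $x^\pm$. By Lemma III.1.(2), its future has law $\Pi$. So $\rho^y$ converges to a pinned plan $\rho^\pm$. We denote its state by $\sigma^\pm$.

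If $x^-=x^+$, then $\Pi$ is the point mass on a constant sequence. Then $Mg=F_M(P_M(\rho))\le0$, contrary to Lemma III.3. Hence $x^-<x^+$, and
$$\Delta\triangleq\sigma^--\sigma^+=-(x^+-x^-)(h_1,h_2,\ldots).$$

The plans $\rho^y$ have a common support, which contains the supports of $\rho^\pm$. So prefixing $x^+$ or $x^-$ to a sequence in $\operatorname{supp}\Pi$ gives another such sequence. It follows that

$$\{x^-,x^+\}^{\mathbb N}\subset\operatorname{supp}\Pi. \tag{14}$$

Under $\rho^+$, consider

$$\Lambda(X)\triangleq\sum_{t\ge1}\Delta_tS_t=\text{const}-(x^+-x^-)\sum_{j\ge1}r_jX_j,\qquad r_j=\sum_{k\ge0}h_kh_{k+j}. \tag{15}$$

The $r_j$ are the Fourier coefficients of $|h|^2$. The noise is not flat, so some $r_j$ with $j\ge1$ is nonzero. By (14) and continuity, $\Lambda$ is not almost surely constant.

We now show that $\Lambda$ is almost surely a function of $Y_1^\infty$. This will contradict Lemma III.1.(3).

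*(ii) One dual function for both pasts.* Let $n$ be a multiple of $M$, and let $\Pi_n$ be the law of $X^n$ under $\Pi$. For each scalar $y$, Lemma II.2.(3) applies to $P_n(\rho^y)$, whose support contains $\{\sigma^-,\sigma^+\}\times\operatorname{supp}\Pi_n$.

Let $y\to+\infty$, and use parts (1) and (2) of that lemma. With $P=P_n(\rho^+)$, we obtain $G=G_{P,\mathbf U}$ such that:

- each of $G(\sigma^+,\cdot)$ and $G(\sigma^-,\cdot)$ is constant on $\operatorname{supp}\Pi_n$;
- for almost every $y\in\mathbb R^n$, $U_y$ supports $\Phi$ at the posterior $\beta_y$ of $P$.

*(iii) A shift of the output is a tilt of the input.* Write $u(x)=u(\sigma^+,x)$ and $\sigma'(x)=\sigma'(\sigma^+,x)$. Let $\pi_y$ be the posterior of $X^n$ under $P$. Define
$$\psi_y(x)=\log\frac{\varphi(y-u(x))}{q_P(y)}+U_y(\sigma'(x)),\qquad\xi(x,y)=\psi_{y+\Delta^n}(x)-\psi_y(x).$$
The first term of $\psi_y$ is $\log d\pi_y/d\Pi_n$. By Lemma II.1, for almost every $y$,

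$$\int e^{\xi}d\pi_y=\big\langle\beta_{y+\Delta^n},e^{U_{y+\Delta^n}-U_y}\big\rangle\le1,\qquad\int e^{-\xi}d\pi_{y+\Delta^n}=\big\langle\beta_y,e^{U_y-U_{y+\Delta^n}}\big\rangle\le1. \tag{16}$$

Let $\bar\xi(x)=\mathbf E\,\xi(x,u(x)+W^n)$ and $\eta_n=K_1\tau(\epsilon_n)$. From the state $\sigma^-$, the signal is $u(x)+\Delta^n$, and the next state is within $\epsilon_n$ of $\sigma'(x)$. So (6) gives
$$\big|G(\sigma^-,x)-G(\sigma^+,x)-\tfrac12|\Delta^n|^2-\bar\xi(x)\big|\le\eta_n.$$
By (ii), $\bar\xi$ varies by at most $2\eta_n$ on $\operatorname{supp}\Pi_n$.

Consider the tilted input law $\tilde\Pi_n\propto e^{\langle\Delta^n,u(x)\rangle}\Pi_n$. Its posterior given $y$ is $\pi_{y+\Delta^n}$. The second inequality in (16) and Jensen's inequality give $\langle\tilde\Pi_n,\bar\xi\rangle\ge0$. Hence $\langle\Pi_n,\bar\xi\rangle\ge-2\eta_n$. With the first inequality in (16), we obtain, under $\rho^+$,

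$$\mathbf E\big[e^{\xi}-1-\xi\big]\le2\eta_n\longrightarrow0,\qquad\xi=\xi(X^n,Y^n). \tag{17}$$

Thus $\xi(X^n,Y^n)\to0$ in probability.

*(iv) The contradiction.* Fix $k\ge1$, and let $0\le j<k$. The law of $(X^n,Y^n+j\Delta^n)$ has a density with respect to that of $(X^n,Y^n)$, with second moment at most $e^{k^2\|\Delta\|_2^2}$. By the Cauchy–Schwarz inequality, $\xi(X^n,Y^n+j\Delta^n)\to0$ in probability.

The sum over $j$ telescopes:
$$\sum_{j<k}\xi(x,y+j\Delta^n)=k\langle\Delta^n,u(x)\rangle-kf_{n,k}(y)+(U_{y+k\Delta^n}-U_y)(\sigma'(x)),$$
where $f_{n,k}$ does not depend on $x$. The last term is at most $K$ in absolute value. Also, $\langle\Delta^n,u(X^n)\rangle\to\Lambda(X)$ uniformly. Therefore
$$\lim_{n}\mathbf P\big\{|\Lambda(X)-f_{n,k}(Y^n)|>(K+1)/k\big\}=0.$$
Since $k$ is arbitrary, $\Lambda(X)$ is a limit in probability of functions of $Y_1^\infty$. It is thus almost surely such a function, which is the contradiction announced in (i). ∎

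### D. Proof of Theorem I.1.(1)

Let $|h|\equiv\bar h$ on the unit circle. The shifts of $h/\bar h$ are then orthonormal. Take a strategy of length $n$ with ordinary feedback, set $X_t=0$ for $t\notin\{1,\dots,n\}$, and observe $Y_1^\infty$. Define
$$\tilde Y_t=\bar h^{-1}\sum_{k\ge0}h_kY_{t+k}=\bar hX_t+N_t.$$
The variable $N_t\sim N(0,1)$ depends only on $W_t^\infty$, so it is independent of $X_t$.

Let $\mathbf W$ be the law of white noise. Under $\mathbf W$, the $\tilde Y_t$ are independent $N(0,1)$. By the chain rule and data processing,
$$\begin{aligned}I(\Theta;Y_1^\infty)&=\tfrac12\mathbf E\|S\|_2^2-D(\mathbf P_Y\|\mathbf W)\\&\le\sum_{t=1}^n\Big\{\tfrac12\bar h^2\mathbf EX_t^2-D\big(\mathbf P_{\tilde Y_t}\|N(0,1)\big)\Big\}=\sum_{t=1}^nI(X_t;\tilde Y_t).\end{aligned}$$
So $C^M(\kappa)$ is at most the capacity of the memoryless Gaussian channel with gain $\bar h$, under (A2). Independent inputs attain that capacity without feedback. Indeed, the outputs after time $n$ contribute at most $\frac12\sum_{t>n}\mathbf ES_t^2=O(1)$ to the mutual information. ∎

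## IV. Discussion of Related Literature and Comparison with the Main Results

### A. Gaussian Inputs

Butman [3] showed that linear feedback can increase capacity for autoregressive noise. Cover and Pombra [4] characterized the $n$-block feedback capacity, and Ihara and Yanagi [5] studied when it exceeds its non-feedback counterpart. Kim [6] treated stationary noise, for which feedback increases capacity unless the noise is white. Sabag, Kostina and Hassibi [7] obtained a convex program that also covers unstable noise. Fay and Sabag [8] closed a gap in [6] for rational spectra. All these works rely on the optimality of Gaussian inputs.

The paper [1] asserts that its class of time-invariant strategies gives no gain for stable noise. The operational capacity does increase in that case [6], [7], and no result of [1] is used here. The formula of [1] for unstable noise is relevant in another way: it shows that boundedness cannot be dropped from Theorem I.1.

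**Observation IV.1** (Unbounded inputs). Let $h(z)=1-cz$ with $|c|>1$, $\mathcal X=\mathbb R$ and $\gamma(x)=x^2$. Put
$$N_t=-\sum_{j\ge1}c^{-j}W_{t+j},\qquad\tilde Y_t=X_t+N_t,\qquad X_0=0.$$
Even with feedback, $N_t$ is independent of $(X_t,Y^t)$.

Since $Y_t=\tilde Y_t-c\tilde Y_{t-1}$, the map $\tilde Y_0^n\mapsto(Y^n,\tilde Y_n)$ has Jacobian $|c|^n$. Also $H(\tilde Y_n|Y^n)\ge H(N_n)=H(\tilde Y_0)$. Hence $H(Y^n)\le n\log|c|+\sum_{t=1}^nH(\tilde Y_t)$, and the feedback capacity is at most
$$\log|c|+\tfrac12\log\Big(\kappa+\frac1{c^2-1}\Big).$$

This is the Regime 1 formula of [1]. For $\kappa\ge(|c|-1)^{-2}-(c^2-1)^{-1}$, it is also the water-filling capacity without feedback. So feedback gives no gain at these powers, while by Theorem I.1 it gives a gain under any finite peak limit.

### B. Finite Alphabets

The closest work is that of Yang, Kavčić and Tatikonda [9]. They expressed the feedback capacity of finite-alphabet ISI channels as a dynamic program on the posterior of the state, and evaluated it numerically for partial response channels; see also [10]. Without feedback, the capacity is known as a limit of Markov rates [11]. Such methods can separate the two capacities for a given channel and noise level. Theorem I.1 separates them for all such channels and noise levels at once.

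For discrete outputs, strict gains have been proved for particular channels. Examples are the input-constrained binary symmetric channel [12] and the dicode erasure channel [13]. Memory alone does not imply a gain, as shown by modulo-additive noise [14] and by certain channels whose state is the previous output [15], [16].

### C. Origin of the Tools

Equation (7) is a block version, for compact alphabets, of the Bellman equation of [9], [10]. The functions (6) are dual capacity bounds, whose dynamic programming form appears in [17]. Fact 1 is an elementary case of the entropy continuity argument of Polyanskiy and Wu [18]. The optimality condition used in Appendix B goes back to Smith [21].

## V. Conclusion

For AGN channels that satisfy (A1), with a finite alphabet or a peak constraint, feedback increases capacity exactly when the noise is not flat. This holds for stable and unstable noise, at every signal-to-noise ratio, and for every finite feedback period. For stable noise it holds for all compact alphabets and continuous costs.

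Three questions are not answered here: the size of the gain, feedback in which every output arrives with an additional delay, and general compact alphabets and costs when the noise is not stable.

## VI. Appendix

### A. Proof of Lemma I.1

Mixing strategies shows that $C_n^M$ is concave. It is clearly nondecreasing. It is positive, since a second symbol can be sent with small probability.

Concatenate two strategies with independent $\Theta_1,\Theta_2$, the second one subtracting the interference of the first from its feedback. The information is at least that of $\Theta_1$ in the first block, plus that of $\Theta_2$ in the second block given $\Theta_1$ and the first outputs. So $C_n^M$ is superadditive along the multiples of $M$, and Fekete's lemma gives the limit. The converse follows from Fano's inequality.

For achievability, fix a strategy of length $n$ with cost below $n\kappa$. Its information density $i(\theta,y)$ satisfies $|i|\le2\bar s\|y\|_1+n\bar s^2$. Use it in successive blocks, with a random codebook of independent copies of $\Theta$. Separate the blocks by $n_0$ fixed symbols of zero cost, where $n$ and $n_0$ are multiples of $M$ if $M<\infty$, and subtract the interference of these symbols.

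The remaining interference in a block has $\ell^1$ norm at most $\delta$, where $\delta\to0$ as $n_0\to\infty$. Given the earlier blocks, the law of $(\Theta,Y^n)$ is within total variation $\delta$ of its nominal law, by Pinsker's inequality. So the conditional means of $i$ and of the cost change by $O(n\sqrt\delta)$, and their conditional variances are bounded. The weak law for martingales therefore applies to the transmitted codeword.

For any other codeword, $\mathbf E\exp\sum i=1$. Threshold decoding thus achieves every rate below $\{I(\Theta;Y^n)-O(n\sqrt\delta)\}/(n+n_0)$. Let $n\to\infty$, then $n_0\to\infty$, and use the continuity of $C^M$. ∎

### B. Proof of Lemma III.4

*(i) A cyclic problem.* Let $\mathsf T$ be the $n\times n$ circulant matrix obtained by periodizing $h$. Put
$$R=\mathsf T^\top\mathsf T=\mathsf T\mathsf T^\top,\qquad S=\mathsf TX,\qquad Y=S+W.$$
Let the law of $X\in[-A,A]^n$ maximize $H(Y)-H(W)-\lambda\mathbf E|X|^2$. By concavity, we may take it invariant under cyclic shifts and under $X\mapsto-X$. Its periodic extension is a stationary law $\mu_n$.

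For inputs drawn from $\mu$, the cyclic and the stationary signals differ by $O(1)$ in $\ell^1$. By Fact 1, the maximum is at least $ng-O(1)$. Apply subadditivity of entropy over windows of fixed length $k$. Every limit point of $\mu_n$ then satisfies
$$\tfrac1k\{H(Y^k)-H(W^k)\}-\lambda\mathbf EX_0^2\ge g\quad\text{for all }k,$$
and so is optimal. By uniqueness, $\mu_n\to\mu$, and $\mu$ is symmetric.

Suppose that $\mu(|X_0|=A)=0$. Let $k(x)$ be the number of coordinates of $x$ equal to $\pm A$. Since $\{|x_0|=A\}$ is closed, $\mathbf E\,k(X)=o(n)$. We derive a contradiction.

*(ii) First- and second-order conditions.* Let $q$ be the density of $Y$, let $\hat S=\mathbf E[S|Y]$, and put $s=-\nabla\log q(Y)=Y-\hat S$. By optimality, the function
$$x\mapsto\mathbf E[-\log q(\mathsf Tx+W)]-\lambda|x|^2$$
attains its maximum over the cube at every point of the support of $X$. Its gradient and Hessian are
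$$\nu(x)=\mathsf T^\top\mathbf E[s|X=x]-2\lambda x,\qquad\mathsf N(x)=R-2\lambda I-\mathsf C(x),$$
where $\mathsf C(x)=\mathbf E[\mathrm{Cov}(\mathsf T^\top S|Y)\,|\,X=x]\succeq0$. The entries of $\nu$ and the diagonal entries of $\mathsf C$ are bounded, uniformly in $n$.

Let $\mathsf P$ be the projection on the coordinates with $|x_j|<A$. On the support, $\mathsf P\nu=0$ and $\mathsf{PNP}\preceq0$. In the trace norm,
$$\|(I-\mathsf P)\mathsf C\|_{\rm tr}\le\|(I-\mathsf P)\mathsf C^{1/2}\|_F\|\mathsf C^{1/2}\|_F=O\big(\sqrt{nk(x)}\big).$$
The same order of bound follows for $\|\mathsf N-\mathsf{PNP}\|_{\rm tr}$. Hence, for deterministic matrices $\Psi\succeq0$ of bounded norm,

$$\mathbf E|\nu(X)|^2=o(n),\qquad\operatorname{tr}\big(\Psi\,\mathbf E\mathsf N(X)\big)\le o(n). \tag{18}$$

*(iii) The estimator would be linear on a band.* Let $J=\mathbf E[ss^\top]$. Integration by parts gives
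$$\mathbf E[sY^\top]=I,\qquad\mathbf E[sW^\top]=J,\qquad\mathbf E\mathsf N=\mathsf T^\top J\mathsf T-2\lambda I.$$
Put $v=Rs-2\lambda Y$. Then $\mathbf E[v|X]=\mathsf T\nu$ and $\mathbf E[vs^\top]=\mathbf E[vW^\top]=RJ-2\lambda I$. Therefore
$$\mathbf E[vv^\top]=(RJ-2\lambda I)(R-2\lambda I)-2\lambda\mathbf E[\mathsf T\nu S^\top].$$

Let $f(r)=(r-2\lambda)_+^2$ and $\Psi=(R-2\lambda I)f(R)^2\succeq0$. Circulant matrices commute, so (18) gives

$$\mathbf E|f(R)v|^2=\operatorname{tr}(\Psi\,\mathbf E\mathsf N)-2\lambda\mathbf E\langle f(R)^2\mathsf T\nu,S\rangle\le o(n). \tag{19}$$

*(iv) This is impossible for bounded inputs.* We have
$$f(R)v=f(R)(R-2\lambda I)W+f(R)\big\{(R-2\lambda I)S-R\hat S\big\}.$$
The function $f(|h|^2)$ is continuously differentiable on the unit circle, so its Fourier coefficients are absolutely summable. Hence every coordinate of the second term is bounded by a constant $K_2$, independent of $n$.

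Every coordinate of the first term is a centered Gaussian variable, whose variance converges to
$$\varsigma^2=\frac1{2\pi}\int_{-\pi}^{\pi}\big(|h(e^{i\omega})|^2-2\lambda\big)_+^6\,d\omega.$$
Now $I(\mu)\le\frac12\mathbf ES_0^2\le\frac12\max|h|^2\,\mathbf EX_0^2$. So $g>0$ implies $2\lambda<\max|h|^2$, and hence $\varsigma>0$. Thus
$$\liminf_n\tfrac1n\mathbf E|f(R)v|^2\ge\mathbf E\big(\varsigma|W_1|-K_2\big)_+^2>0,$$
which contradicts (19). ∎

## References

[1] C. D. Charalambous, C. Kourtellaris, and S. Loyka, "Time-invariant feedback strategies do not increase capacity of AGN channels driven by stable and certain unstable autoregressive noise," arXiv:1907.10991.

[2] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

[3] S. Butman, "A general formulation of linear feedback communication systems with solutions," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

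[4] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[5] S. Ihara and K. Yanagi, "Capacity of discrete time Gaussian channel with and without feedback, II," *Japan J. Appl. Math.*, vol. 6, 1989.

[6] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] O. Sabag, V. Kostina, and B. Hassibi, "Feedback capacity of MIMO Gaussian channels," arXiv:2106.01994.

[8] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069.

[9] S. Yang, A. Kavčić, and S. Tatikonda, "Feedback capacity of finite-state machine channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] J. Chen and P. H. Siegel, "Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

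[12] O. Sabag, H. H. Permuter, and N. Kashyap, "Feedback capacity and coding for the BIBO channel with a no-repeated-ones input constraint," arXiv:1701.06174.

[13] B. Huleihel, O. Sabag, H. H. Permuter, and V. Kostina, "Capacity of finite-state channels with delayed feedback," arXiv:2303.18008.

[14] F. Alajaji, "Feedback does not increase the capacity of discrete channels with additive noise," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[15] H. H. Permuter, H. Asnani, and T. Weissman, "Capacity of a POST channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] X. Zhang, J. Chen, and G. Wang, "Feedback does not increase the capacity of approximately memoryless surjective POST channels," arXiv:2603.08886.

[17] B. Huleihel, O. Sabag, H. H. Permuter, N. Kashyap, and S. Shamai, "Computable upper bounds on the capacity of finite-state channels," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

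[18] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[20] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[21] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, vol. 18, 1971.
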